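# Inner-outer smoothing of nonconvex chance constrained elliptic PDE problems: the exact error for regular noise and almost all data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing inner-outer approximation of chance constrained linear elliptic control problems in two and three dimensions. The diffusion coefficient is a bounded, uniformly positive random field, so the feasible set may be nonconvex. We assume that the distribution function of the state is sufficiently smooth. For constraints in the interior of the domain, one independent nonnegative source term whose amplitude has a Lipschitz density suffices. For almost every feasible choice of the target, the reliability level and the height of the state bound, we prove that the solution $u^*$ is unique and that logistic smoothing with parameter $\tau$ yields inner and outer solutions $u^*\mp\tau\log(1/\tau)z+o(\tau\log(1/\tau))$. The direction $z$ is nonzero whenever the chance constraint changes the minimizer. For exceptional data, the exponent of $\tau$ can drop to $1/2$. We also show that the inner approximations are convex when the coefficient is independent of the spatial variable, which answers a question of Geletu, Hoffmann, Schmidt and Li.

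**Mathematics Subject Classification.** 49K40, 49J20, 90C15, 90C31.

**Keywords and phrases.** Chance constraints, elliptic PDEs, random coefficients, inner-outer approximation, convergence rates.

## 1. Introduction

Heat conduction, groundwater flow and other diffusion processes are modeled by elliptic partial differential equations (PDEs) whose coefficients and sources are often known only statistically. Bounds on the temperature or the pressure are then naturally imposed with a prescribed probability. This leads to chance constrained optimization of PDE systems (CCPDE).

The authors in [9] established continuity and convexity properties of chance constraints in infinite dimensions. Optimality conditions for joint state constraints with a random source were derived in [10], and estimators of the probabilities were developed in [15, 22]. Smoothing is a common alternative to working with the probabilities directly. It is combined with Taylor surrogates in [5] and with sampling in [17], and variational convergence of regularized probability functions is proved in [20, 21]. Hölder and Lipschitz stability of solutions is known for finite-dimensional convex problems under strong concavity assumptions [14].

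The work closest to ours is [11], which carries the inner-outer approximation of [12] over to elliptic PDEs. Its main result ([11], Thm. 5.11) gives norm convergence of the outer solutions under log-concavity, a measure zero property and a regularity condition. The argument relies on convexity, which is derived there only for coefficients that are constant in space. The inner solutions, which are the feasible ones, converge under the further hypothesis that the inner sets are convex. That hypothesis is left open ([11], Rem. 5.12), and no rate is given.

In this work, the coefficient may depend on both the spatial and the random variable, and the following results are proved.

1. **Exact error** (Theorem 5.3). Let the state have a smooth distribution function in the sense of Assumption 3.2, and use the logistic smoothing function of [11]. For almost all feasible data, the solution is unique and
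$$u^{IA}_\tau=u^*-\tau\log(1/\tau)\,z+o(\tau\log(1/\tau)),\qquad u^{OA}_\tau=u^*+\tau\log(1/\tau)\,z+o(\tau\log(1/\tau))$$
in $L^2$. Moreover, $z\neq0$ whenever the chance constraint changes the minimizer. No convexity of the feasible set, constraint qualification or second-order condition is assumed. Corollary 5.4 extends this to local solutions and, under the corresponding smoothness assumption, to joint constraints.

2. **Convergence for all distributions** (Theorem 5.1). Under a regularity condition alone, inner and outer solutions converge in norm to the solution set. For coefficients that are constant in space, the inner sets are always convex.

3. **Worst case** (Proposition 5.2 and Section 6). In the convex setting of [11], the error is $O(\sqrt{\tau\log(1/\tau)})$, and the exponent $1/2$ is optimal.

The first result is the main one. To our knowledge, no rate for the controls was previously known for this method, even in the convex case.

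Several ideas in the proof are classical: calmness for almost all right-hand sides [6], the combination of Minty's parametrization with Sard's lemma for Lipschitz maps [1, 16], and finite-dimensional reduction by partial convexity [2]. Generic stability in finite dimensions was studied in [7, 19]. Here these tools are joined by two observations. The curvature of the chance constraint is controlled by a compact norm. In addition, smoothing amounts to a shift of two scalar parameters, up to an error $O(\tau^2)$.

Section 2 defines the problem. Section 3 proves its stability for almost all data, and Section 4 analyzes the approximation functions. Section 5 contains the convergence theorems, Section 6 an example, and Section 7 the conclusions.

## 2. Problem definition

Let $(\Omega,\mathcal A,Pr)$ be a complete probability space with elements $\xi$. Let $H=L^2(D)$, with norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$. The problem is
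$$
\begin{aligned}
(CCPDE)\qquad &\min_{u\in U}\ J(u):=E\big[\|y(u,\cdot,\xi)-y_d\|^2_{H^1_0(D)}\big]+\tfrac\rho2\|u\|^2\\
\text{s.t. }\ &-\nabla\cdot(\kappa(x,\xi)\nabla y)=u+f_0(x,\xi)\ \text{ in }D,\qquad y|_{\partial D}=0,\\
&Pr\{y(u,x,\xi)\le y_c(x)+s\}\ge\alpha,\qquad x\in D_c .
\end{aligned}
$$
Here $\alpha\in(0,1)$, and $s\in\mathbb R$ adjusts the height of the state bound. The problem in [11] has $s=0$.

**Assumption 2.1** (in force throughout).

**H1** The set $D\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, and $D_c\subset\overline D$ is nonempty and compact. The coefficient $\kappa$ is measurable, with $0<\kappa_{min}\le\kappa\le\kappa_{max}<\infty$. Further, $f_0\in L^2(\Omega;H)$, $y_c\in C(D_c)$, $y_d\in H^1_0(D)$ and $\rho>0$. The set $U\subset H$ is nonempty, bounded, closed and convex.

The restriction $n\le3$ is also implicit in [11], through the embedding $H^2(D)\subset C(\overline D)$. We write
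$$g(u,x,\xi)=y(u,x,\xi)-y_c(x),\qquad F_x(u,s)=Pr\{g(u,x,\xi)\le s\},$$
$$\mathcal P(\alpha,s)=\{u\in U\mid F_x(u,s)\ge\alpha,\ x\in D_c\}.$$
The unique minimizer of $J$ over $U$ is denoted by $u^0$.

**Definition 2.2.** Let $\nu$ be the law of an a.s. convergent series $\bar y+\sum_{j\ge1}\beta_jy_j$ in $H^1_0(D)$. The $y_j$ are assumed to span a dense subspace, and the $\beta_j$ to be independent real random variables with densities. "Almost all" refers to $\nu$ for $y_d$, to Lebesgue measure for real parameters, and to the product measure for both together.

The measure $\nu$ is fixed but arbitrary. Every nondegenerate Gaussian measure on $H^1_0(D)$ is of this form.

## 3. Properties of CCPDE

### 3.1. The state and the objective function

Let $G_\xi$ be the solution operator of the PDE. Then $y(u,\cdot,\xi)=G_\xi u+w(\cdot,\xi)$ with $w=G_\xi f_0$. By the De Giorgi–Stampacchia estimates ([13], Thms. 8.16 and 8.29), $G_\xi$ maps $W^{-1,4}(D)$ into $C(\overline D)$, with a bound depending only on $D$, $\kappa_{min}$ and $\kappa_{max}$. The embedding $H\subset W^{-1,4}(D)$ is compact. Hence a multiple $|\cdot|_*$ of the $W^{-1,4}$ norm satisfies
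$$|g(u,x,\xi)-g(u',x,\xi)|\le|u-u'|_*,\qquad |h|_*\le C\|h\|,\qquad h_k\rightharpoonup0\ \Rightarrow\ |h_k|_*\to0. \tag{3.1}$$
By Fatou's lemma, $F_x$ is weakly sequentially upper semicontinuous in $(u,s)$. Thus CCPDE is solvable whenever it is feasible.

Define $B:H^1_0(D)\to H$ by $(Bv,u)=2E[(G_\xi u,v)_{H^1_0}]$. Up to an additive constant, $J$ equals
$$J_b(u):=J_0(u)-(b,u),\qquad b=By_d,$$
where $J_0$ is the objective for $y_d=0$. The function $J_0-\frac\rho2\|\cdot\|^2$ is convex. Let $V_m=\operatorname{span}\{By_1,\dots,By_m\}$, and let $\Pi_m$ be the orthogonal projection onto $V_m$.

**Lemma 3.1.**

1. *For each $\varepsilon>0$ there are $m$ and $C$ such that $|h|_*^2\le\varepsilon\|h\|^2+C\|\Pi_mh\|^2$ for all $h\in H$.*
2. *Fix $m$. If a universally measurable set $N\subset H\times\mathbb R^2$ meets every affine space $(b_0+V_m)\times\mathbb R^2$ in a Lebesgue null set, then $(By_d,\theta)\notin N$ for almost all $(y_d,\theta)$.*

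*Proof.* 1. If $u$ is orthogonal to the range of $B$, then $E[G_\xi u]=0$. Hence $E\int_D\kappa|\nabla G_\xi u|^2=E[(G_\xi u,u)]=0$, and $u=0$. Therefore $\bigcup_mV_m$ is dense in $H$. For every bounded sequence $h_m$ it follows that $h_m-\Pi_mh_m\rightharpoonup0$. By (3.1), $\sup_{\|h\|\le1}|h-\Pi_mh|_*\to0$, and the triangle inequality gives the claim.

2. Given $(\beta_j)_{j>m}$, the vector $By_d$ has a density on a translate of $V_m$. Apply Fubini's theorem. ☐

### 3.2. Regularity of the probability function

Let $I_0$ be a compact interval. We call $\gamma:U\times I_0\to\mathbb R$ *$(K_0,K)$-semiconvex* if
$$\gamma(\lambda p+(1-\lambda)p')\le\lambda\gamma(p)+(1-\lambda)\gamma(p')+\lambda(1-\lambda)\big(K_0|u-u'|_*^2+K|t-t'|^2\big)$$
for all $p=(u,t)$, $p'=(u',t')$ and $\lambda\in[0,1]$. This property is preserved by suprema and by expectations.

The main theorem needs one of the following two conditions.

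**Assumption 3.2.**

**H2** There is an open interval $I$ with the following property. For each compact interval $I_0\subset I$ there is $K$ such that, for all $x\in D_c$,

- (a) $\partial_sF_x(u,\cdot)$ exists on $I_0$ and is bounded by $K$ and $K$-Lipschitz there, for all $u\in U$;
- (b) $-F_x$ is $(K,K)$-semiconvex on $U\times I_0$.

**H3** The coefficient $\kappa$ is deterministic, and $w(x,\cdot)$ has a log-concave density for each $x\in D_c$.

For deterministic $\kappa$, H3 holds in the noise model of [11], where $f_0$ is affine in a log-concave random vector, provided that $w(x,\cdot)$ is nonconstant for each $x\in D_c$. Condition H2 admits general random coefficients.

**Lemma 3.3.** *Let $\xi=(\xi_1,\xi')$, where the real variable $\xi_1$ is independent of $\xi'$ and has a Lipschitz density on $\mathbb R$. Then H2 holds in each of the following cases.*

1. *$\kappa=\kappa(x,\xi')$, $f_0=\xi_1a(x)+f_1(x,\xi')$ with $0\le a\in H\setminus\{0\}$, and $D_c\subset D$. Here $I=\mathbb R$.*
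2. *$\kappa=\xi_1\kappa_1(x,\xi')$, $f_0=f_0(x,\xi')$, and $\xi_1$ has compact support in $(0,\infty)$. Here $I=(-\min y_c,\infty)$.*

*Proof.* Let $\Xi$ be the distribution function of $\xi_1$. Its derivative is bounded and Lipschitz.

1. The function $\sigma=G_\xi a$ depends only on $\xi'$ and is a nonnegative supersolution. It satisfies $\sigma\le|a|_*$ and
$$(a,\sigma)=\int_D\kappa|\nabla\sigma|^2\ge\|a\|_{H^{-1}}^2/\kappa_{max}.$$
Hence $\|\sigma\|_{L^1(D')}\ge c>0$ for some compact $D'\subset D$, uniformly in $\xi'$. The weak Harnack inequality ([13], Thm. 8.18), applied along a chain of balls, gives $\min_{D_c}\sigma\ge c'\|\sigma\|_{L^1(D')}$, again uniformly. Now
$$F_x(u,s)=E\Big[\Xi\Big(\frac{y_c(x)+s-G_\xi(u+f_1)(x)}{\sigma(x)}\Big)\Big].$$
The integrand is a function of $s$ and $(G_\xi u)(x)$ with a uniformly bounded and Lipschitz gradient. Since $|(G_\xi h)(x)|\le|h|_*$, both (a) and (b) follow.

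2. The function $\tilde y=\xi_1y$ does not depend on $\xi_1$, and $F_x(u,s)=E[1-\Xi(\tilde y/(y_c(x)+s))]$. On $\mathbb R\times[t_0,t_1]$ with $t_0>0$, the gradient of $(r,t)\mapsto\Xi(r/t)$ is compactly supported and Lipschitz. Conclude as before. ☐

These problems can be nonconvex. Suppose that $D_c=\{x_0\}$, $f_0=0$ and $\alpha=1/3$. Let $\kappa$ take two values, each with probability $1/2$, whose Green's functions at $x_0$ are linearly independent. The chance constraint then describes a union of two nonparallel half-spaces, and a small additive noise does not restore convexity.

Under H3, write $G=G_\xi$. Let $W_x$, $f_x$ and $q_x$ be the distribution function, the density and the quantile function of $w(x,\cdot)$.

**Lemma 3.4.** *Under H2, let $I_0\subset I$ be a compact interval and put*
$$\gamma(u,t)=-\inf_{x\in D_c}F_x(u,t),\qquad \theta=(r,t)=(-\alpha,s).$$
*Under H3, let $I_0\subset(0,1)$ be a compact interval and put*
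$$\gamma(u,t)=\sup_{x\in D_c}\big[(Gu)(x)+q_x(t)-y_c(x)\big],\qquad\theta=(r,t)=(s,\alpha).$$
*In both cases, for $t\in I_0$,*
$$\mathcal P(\alpha,s)=C(\theta):=\{u\in U\mid\gamma(u,t)\le r\}.$$
*Moreover, there are constants $K_0,K$ such that $\gamma$ is $(K_0,K)$-semiconvex and*
$$|\gamma(u,t)-\gamma(u',t')|\le K(|u-u'|_*+|t-t'|). \tag{3.2}$$
*Under H3 one can take $K_0=0$.*

*Proof.* The formula for $\mathcal P$ is immediate. Under H2, semiconvexity follows from (b). With $d=|u-u'|_*$, (3.1) gives $F_x(u,t-d)\le F_x(u',t)\le F_x(u,t+d)$. Hence (3.2) follows from (a) on a slightly larger interval and from $0\le F_x\le1$.

Under H3, the variance $\sigma_x^2$ of $w(x,\cdot)$ is positive and continuous on $D_c$. A log-concave density satisfies $1/\sqrt{12}\le\sigma_x\sup f_x\le1$ ([4], App. B). The function $i_x=f_x\circ q_x$ is concave on $(0,1)$, because $i_x'=(\log f_x)'\circ q_x$ is nonincreasing. Consequently, on each compact interval $[a,1-a]\subset(0,1)$, it is Lipschitz, bounded, and bounded away from zero, uniformly in $x$. Since $f_x=i_x\circ W_x$ between the corresponding quantiles,
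$$f_x\ \text{ is Lipschitz and bounded away from zero on }[q_x(a),q_x(1-a)],\ \text{ uniformly in }x. \tag{3.3}$$
Also, $q_x'=1/i_x$ is uniformly bounded and Lipschitz on $I_0$. As $G$ is linear, the claims follow. ☐

### 3.3. Stability for almost all data

Let $\gamma$ be any $(K_0,K)$-semiconvex function satisfying (3.2). Put $v(b,\theta)=\inf_{C(\theta)}J_b$ for $\theta=(r,t)\in\mathbb R\times I_0$.

**Definition 3.5.** A pair $(b,\theta)$ with $t\in\operatorname{int}I_0$ is *stable* if $J_b$ has a unique minimizer $u^*$ on $C(\theta)$ and there is a linear map $Z:\mathbb R^2\to H$ with the following property. Let $\theta_k=(r_k,t_k)\to\theta$, $0\le\varepsilon_k\to0$ and
$$C(r_k-\varepsilon_k,t_k)\subset C_k\subset C(r_k+\varepsilon_k,t_k).$$
Then $C_k\ne\emptyset$ for large $k$, and any minimizers $u_k$ of $J_b$ on $C_k$ satisfy
$$u_k=u^*+Z(\theta_k-\theta)+o(|\theta_k-\theta|)+O(\sqrt{\varepsilon_k}). \tag{3.4}$$

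**Proposition 3.6.** *The pair $(By_d,\theta)$ is stable for almost all $(y_d,\theta)$ with $C(\theta)\neq\emptyset$. If $K_0=0$, this holds for every $y_d$ and almost all such $\theta$.*

*Proof.* **1. An exact penalty.** By weak compactness, $v$ is lower semicontinuous. For fixed $(b,t)$, the function $r\mapsto v(b,r,t)$ is nonincreasing, and it is bounded on the half-line where it is finite. At each point of differentiability there is therefore an integer $\Lambda\ge2$ such that
$$v(b,r+\delta,t)\ge v(b,\theta)-(\Lambda-1)\delta,\qquad\delta\ge0 .$$
By monotonicity it suffices to test rational $\delta$. Thus the feasible pairs that admit no such $\Lambda$ form a Borel set whose $r$-sections are null. Taking $\delta=(\gamma(u,t)-r)_+$ gives
$$J_b(u)+(\Lambda-1)(\gamma(u,t)-r)_+\ge v(b,\theta),\qquad u\in U. \tag{3.5}$$
It is enough to fix $\Lambda$ and to show that almost all pairs satisfying (3.5) are stable. Put
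$$\Phi_b(u,\theta)=J_b(u)+\Lambda(\gamma(u,t)-r)_+,\qquad v_\Lambda(b,\theta)=\min_{u\in U}\Phi_b(u,\theta).$$
Under (3.5), we have $v_\Lambda(b,\theta)=v(b,\theta)$, and the penalized and the constrained problem have the same minimizers.

**2. Convexification.** By Lemma 3.1, choose $V=V_m$ and $\Pi=\Pi_m$ such that
$$\Lambda K_0|h|_*^2\le\tfrac\rho4\|h\|^2+C\|\Pi h\|^2 .$$
If $K_0=0$, take $V=\{0\}$. For $c\ge\max\{2C,\,2\Lambda K+\rho/2\}$, define
$$\Psi(u,\theta)=\Phi_0(u,\theta)+\tfrac c2\big(\|\Pi u\|^2+|\theta|^2\big)\quad\text{on }U\times\mathbb R\times I_0 .$$
The function $(\gamma-r)_+$ satisfies the same semiconvexity inequality as $\gamma$. Hence $\Psi-\frac\rho4(\|u\|^2+|\theta|^2)$ is convex.

For $\zeta=(e,\eta)\in H\times\mathbb R^2$, let $R(\zeta)=(u(\zeta),\theta(\zeta))$ be the minimizer of $\Psi(u,\theta)-(e,u)-\eta\cdot\theta$. By strong convexity, $R$ is Lipschitz. So is
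$$T(\zeta)=\big(e-c\,\Pi u(\zeta),\ \theta(\zeta)\big),$$
and $T$ maps each *slice* $(e_0+V)\times\mathbb R^2$ into itself.

**3. The exceptional set.** Call $\zeta$ *good* if the restriction of $R$ to its slice is Fréchet differentiable at $\zeta$, and the resulting derivative of $T$ is invertible on $V\times\mathbb R^2$. The good points form a Borel set. The image $N_1$ of its complement under $T$ is analytic, hence universally measurable.

A Lipschitz map from $\mathbb R^d$ into a Hilbert space is differentiable almost everywhere ([3], Prop. 6.41). By the area formula [8], a Lipschitz self-map of $\mathbb R^d$ takes null sets, and the set where its Jacobian vanishes, to null sets. Thus $N_1$ is null in each slice.

Let $N_2$ be the Borel set of pairs $(b,\theta)$ at which the concave function $V\ni e\mapsto v_\Lambda(b+e,\theta)$ is not differentiable at $0$. It is also null in each slice. By Lemma 3.1, $N_1\cup N_2$ is negligible. If $V=\{0\}$, it is negligible for every fixed $b$.

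From now on, fix $(b,\theta)\notin N_1\cup N_2$ satisfying (3.5), with $t\in\operatorname{int}I_0$. For each minimizer $u$ of $\Phi_b(\cdot,\theta)$, the vector $-\Pi u$ is a supergradient of the concave function above. Hence all minimizers have the same projection. Since $\Phi_b(\cdot,\theta)$ is strictly convex on the fibers of $\Pi$, the minimizer $u^*$ is unique.

**4. Expansion for the penalized problem.** For $e\in H$, the function
$$\Gamma_e(\theta')=\min_{u\in U}\big[\Psi(u,\theta')-(e,u)\big]$$
is convex. It is Lipschitz near $\theta$, with a constant independent of $e$. For $\theta'$ near $\theta$, we have $\eta\in\partial\Gamma_e(\theta')$ if and only if $\theta(e,\eta)=\theta'$. In that case $u(e,\eta)$ attains the minimum defining $\Gamma_e(\theta')$. For $\bar u\in U$ and $e=b+c\Pi\bar u$, we also have
$$\Psi(u,\theta')-(e,u)=\Phi_b(u,\theta')+\tfrac c2\|\Pi(u-\bar u)\|^2+\tfrac c2|\theta'|^2-\tfrac c2\|\Pi\bar u\|^2. \tag{3.6}$$

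Let $e^*=b+c\Pi u^*$. By (3.6), every $\eta\in\partial\Gamma_{e^*}(\theta)$ satisfies $u(e^*,\eta)=u^*$ and $T(e^*,\eta)=(b,\theta)$. The point $(e^*,\eta)$ is therefore good, and so it is isolated among the preimages of $(b,\theta)$. Hence the nonempty convex set $\partial\Gamma_{e^*}(\theta)$ is a singleton $\{\eta^*\}$.

Put $\zeta^*=(e^*,\eta^*)$. Since $\zeta^*$ is good, there is a linear map $\hat Z:V\times\mathbb R^2\to H$ such that
$$u(\zeta)=u^*+\hat Z\big(T(\zeta)-T(\zeta^*)\big)+o\big(|T(\zeta)-T(\zeta^*)|\big) \tag{3.7}$$
as $\zeta\to\zeta^*$ in the slice. Set $Z=\hat Z(0,\cdot)$.

Now let $\theta_k\to\theta$, $0\le\delta_k\to0$, and $u_k\in U$ with
$$\Phi_b(u_k,\theta_k)\le v_\Lambda(b,\theta_k)+\delta_k. \tag{3.8}$$
By (3.2), $(u_k)$ is a minimizing sequence for the weakly lower semicontinuous function $\Phi_b(\cdot,\theta)$. Hence $u_k\rightharpoonup u^*$, and $e_k:=b+c\Pi u_k\to e^*$.

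Choose $\eta_k\in\partial\Gamma_{e_k}(\theta_k)$ and put $\zeta_k=(e_k,\eta_k)$. The $\eta_k$ are bounded. Each cluster point $\eta$ satisfies $\theta(e^*,\eta)=\theta$, so $\zeta_k\to\zeta^*$.

By (3.6), $u(\zeta_k)$ minimizes the strongly convex function $\Phi_b(\cdot,\theta_k)+\frac c2\|\Pi(\cdot-u_k)\|^2$. Its minimum is at least $v_\Lambda(b,\theta_k)$, and its value at $u_k$ is at most $v_\Lambda(b,\theta_k)+\delta_k$. Therefore
$$\tfrac\rho4\|u(\zeta_k)-u_k\|^2\le\delta_k. \tag{3.9}$$
Since $T(\zeta_k)-T(\zeta^*)=\big(c\Pi(u_k-u(\zeta_k)),\,\theta_k-\theta\big)$, (3.7) and (3.9) give
$$u_k=u^*+Z(\theta_k-\theta)+o(|\theta_k-\theta|)+O(\sqrt{\delta_k}). \tag{3.10}$$

**5. The penalty remains exact near $\theta$.** Suppose that $\theta_k\to\theta$ and that $\Phi_b(\cdot,\theta_k)$ has a minimizer $u_k$ with $\gamma(u_k,t_k)>r_k$. Step 4 with $\delta_k=0$ gives $R(\zeta_k)=(u_k,\theta_k)$. Differentiation with respect to $r$ at this minimum shows that the first component of $\eta_k$ equals $cr_k-\Lambda$. Hence $\eta_1^*=cr-\Lambda$.

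On the other hand, (3.5) implies $v_\Lambda(b,r+\delta,t)\ge v_\Lambda(b,\theta)-(\Lambda-1)\delta$ for $\delta>0$. Then (3.6) with $\bar u=u^*$ yields
$$\Gamma_{e^*}(r+\delta,t)-\Gamma_{e^*}(r,t)\ge(cr-\Lambda+1)\delta .$$
The convex function $\Gamma_{e^*}$ has a single subgradient at $\theta$, so it is differentiable there. Thus $\eta_1^*\ge cr-\Lambda+1$, a contradiction. Consequently, $C(\theta')\neq\emptyset$ and $v(b,\theta')=v_\Lambda(b,\theta')$ for all $\theta'$ near $\theta$.

**6. Conclusion.** Let $C_k$ and $u_k$ be as in Definition 3.5. By Step 5, $C_k\neq\emptyset$ for large $k$, and
$$\Phi_b(u_k,\theta_k)\le J_b(u_k)+\Lambda\varepsilon_k\le v_\Lambda(b,r_k-\varepsilon_k,t_k)+\Lambda\varepsilon_k\le v_\Lambda(b,\theta_k)+2\Lambda\varepsilon_k .$$
Thus (3.8) holds with $\delta_k=2\Lambda\varepsilon_k$, and (3.10) proves (3.4). ☐

## 4. The approximation functions

We call $\Theta:(0,1)\times\mathbb R\to\mathbb R$ *admissible* if it is bounded, nondecreasing in both arguments, continuous in the second, and satisfies $\inf_\tau\Theta(\tau,t)=\mathbf 1_{[0,\infty)}(t)$. Every family allowed in [11] is admissible. This includes the *logistic* function
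$$\Theta(\tau,t)=\frac{1+m_1\tau}{1+m_2\tau e^{-t/\tau}},\qquad m_1>0,\quad 0<m_2\le\frac{m_1}{1+m_1} \tag{4.1}$$
([11], Cor. 4.3). As in [11], define
$$\psi(\tau,u,x)=E[\Theta(\tau,g(u,x,\xi)-s)],\qquad\varphi(\tau,u,x)=E[\Theta(\tau,s-g(u,x,\xi))],$$
$$\mathcal M(\tau)=\{u\in U\mid\psi(\tau,u,x)\le1-\alpha,\ x\in D_c\},\qquad\mathcal S(\tau)=\{u\in U\mid\varphi(\tau,u,x)\ge\alpha,\ x\in D_c\}.$$

By (3.1) and dominated convergence, $\psi$ and $\varphi$ are continuous in $x$ and weakly sequentially continuous in $u$. As $\tau\searrow0$, we have $1-\psi\nearrow Pr\{g<s\}$ and $\varphi\searrow F_x(u,s)$. The sets $\mathcal M(\tau)$ and $\mathcal S(\tau)$ are therefore weakly compact, and
$$\mathcal M(\tau)\subset\mathcal P(\alpha,s)=\bigcap_{\tau'}\mathcal S(\tau').$$
Put $\ell_\tau=\tau\log(1/\tau)$.

**Lemma 4.1.** *For the function (4.1), small $\tau$ and $\delta=2\ell_\tau$,*
$$\mathcal P(\alpha+\delta,s-\delta)\subset\mathcal M(\tau),\qquad\mathcal S(\tau)\subset\mathcal P(\alpha-\delta,s+\delta).$$

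*Proof.* For $t\le-\delta$ we have $\Theta(\tau,t)\le(1+m_1)\tau/m_2$, and $\Theta\le1+m_1\tau$ everywhere. Hence $\Theta(\tau,t)\le\mathbf 1_{\{t>-\delta\}}+\delta$ for small $\tau$. Take expectations. ☐

Under H2 or H3, the sets can be located much more precisely.

**Lemma 4.2.** *Let $\Theta$ be given by (4.1). Assume H2 with $s\in I$, or H3. Let $t$ lie in the interior of the interval $I_0$ of Lemma 3.4. Then there are parameters*
$$(\alpha_\tau^{IA},s_\tau^{IA})=(\alpha,s-\ell_\tau)+O(\tau),\qquad(\alpha^{OA}_\tau,s^{OA}_\tau)=(\alpha,s+\ell_\tau)+O(\tau)$$
*and a constant $K'$ with the following property. For small $\tau$, each of $\mathcal M(\tau)$ and $\mathcal S(\tau)$ lies between $C(r_\tau-K'\tau^2,t_\tau)$ and $C(r_\tau+K'\tau^2,t_\tau)$, where $(r_\tau,t_\tau)$ corresponds to the respective parameters as in Lemma 3.4.*

*Proof.* Let $L$ be an independent standard logistic random variable. It is symmetric, has no atoms and has finite variance. With $\sigma_\tau=\tau\log(1/(m_2\tau))$, we have
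$$\Theta(\tau,t')=(1+m_1\tau)\,Pr\{\tau L\le t'+\sigma_\tau\}.$$
Consequently, both sets have the form
$$\{u\in U\mid E[F_x(u,s'+\tau L)]\ge\alpha',\ x\in D_c\}, \tag{4.2}$$
where
$$(\alpha',s')=\Big(1-\frac{1-\alpha}{1+m_1\tau},\,s-\sigma_\tau\Big)\ \text{ for }\mathcal M(\tau),\qquad(\alpha',s')=\Big(\frac{\alpha}{1+m_1\tau},\,s+\sigma_\tau\Big)\ \text{ for }\mathcal S(\tau).$$

Under H2, uniformly in $u$, $x$ and $s'$ near $s$,
$$|F_x(u,s'+d)-F_x(u,s')-d\,\partial_sF_x(u,s')|\le Cd^2\qquad\text{for all }d\in\mathbb R .$$
For small $|d|$ this is Taylor's formula. Otherwise it follows from the boundedness of $F_x$ and $\partial_sF_x$. Since $E[L]=0$, the expectation in (4.2) equals $F_x(u,s')+O(\tau^2)$, which proves the claim.

Under H3, we have $F_x(u,s')=W_x(s'+y_c(x)-(Gu)(x))$. The same argument and (3.3) show that $\tilde W_x:=E[W_x(\cdot+\tau L)]$ equals $W_x+O(\tau^2)$ on a neighborhood of $q_x(\alpha)$ of fixed size, uniformly in $x$. The lower bound in (3.3) then gives, for a sufficiently large $K'$,
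$$\tilde W_x\big(q_x(\alpha')-K'\tau^2\big)<\alpha'<\tilde W_x\big(q_x(\alpha')+K'\tau^2\big).$$
The claim follows because $\tilde W_x$ is nondecreasing. ☐

## 5. The smoothing problems and their convergence

The inner and outer problems are
$$(IA_\tau)\quad\min_{u\in\mathcal M(\tau)}J(u),\qquad\qquad(OA_\tau)\quad\min_{u\in\mathcal S(\tau)}J(u).$$
They are solvable whenever they are feasible. We denote arbitrary solutions by $u_\tau^{IA}$ and $u_\tau^{OA}$.

The first two results use the following regularity condition. Under the measure zero property of [11], it is condition A6 of that paper for a feasible problem.

**H4** The set $\mathcal P^0=\{u\in U\mid Pr\{g(u,x,\xi)<s\}>\alpha,\ x\in D_c\}$ is nonempty and dense in $\mathcal P(\alpha,s)$.

**Theorem 5.1.** *Let $\Theta$ be admissible.*

1. *If $\kappa(x,\xi)=k(\xi)\kappa_0(x)$, then $\mathcal M(\tau)$, $\mathcal P(\alpha,s)$ and $\mathcal S(\tau)$ are convex. Hence each of the three problems has at most one solution.*
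2. *If H4 holds, then $\mathcal M(\tau)\ne\emptyset$ for small $\tau$. The $L^2$ distances of $u_\tau^{IA}$ and $u_\tau^{OA}$ to the solution set of CCPDE tend to zero.*
3. *Let $\Theta$ be given by (4.1). For every $y_d$ and almost all feasible $(\alpha,s)$, the conclusion of 2. holds without H4, and $J(u_\tau^{IA})-J(u_\tau^{OA})=O(\ell_\tau)$.*

*Proof.* 1. Let $G_0$ be the solution operator for $\kappa_0$. Then $G_\xi=G_0/k(\xi)$, so $g(u,x,\xi)$ is an increasing function of the number $(G_0u)(x)$, for each $\xi$. Hence $\psi$, $\varphi$ and $F_x$ are monotone functions of this linear functional of $u$. Each constraint therefore defines a convex set. This extends the classical quantile reformulation of a separable chance constraint [18] to its smoothed versions.

2. Let $J^*$ be the optimal value and let $u\in\mathcal P^0$. The relatively open sets $\{x\mid1-\psi(\tau,u,x)>\alpha\}$ increase as $\tau\searrow0$ and cover the compact set $D_c$. Thus $u\in\mathcal M(\tau)$ for small $\tau$. By H4, either family $u_\tau$ of solutions satisfies $\limsup J(u_\tau)\le J^*$.

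Let $\tau_k\to0$ and $u_{\tau_k}\rightharpoonup\bar u$. Then $\bar u\in\bigcap_\tau\mathcal S(\tau)=\mathcal P(\alpha,s)$. By weak lower semicontinuity, $\bar u$ is optimal and $J(u_{\tau_k})\to J(\bar u)$. Finally,
$$\tfrac\rho2\|u_{\tau_k}-\bar u\|^2\le J(u_{\tau_k})-J(\bar u)-(\nabla J(\bar u),u_{\tau_k}-\bar u)\to0 .$$
Since $U$ is weakly compact, the claim follows.

3. The optimal value is a lower semicontinuous function of $(\alpha,s)$, and it is monotone on each line with direction $(1,-1)$. At almost every feasible point, it is therefore finite nearby on that line and differentiable along it. At such a point, Lemma 4.1 gives the estimate and $\limsup J(u_\tau)\le J^*$. The rest of the proof of 2. is unchanged. ☐

Parts 1 and 2 contain Theorem 5.11 of [11] and settle the question in its Remark 5.12. In the convex setting of that paper, there is also a rate for all data.

**Proposition 5.2.** *Let $\xi\in\mathbb R^N$ have a log-concave density, and let $f_0$ be affine in $\xi$. Let $\kappa=k(\xi)\kappa_0(x)$, where either $k$ is constant, or $k$ is concave and $y_c+s\ge0$. Assume H4 and use (4.1). Then the solution $u^*$ of CCPDE satisfies*
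$$\|u_\tau^{IA}-u^*\|+\|u_\tau^{OA}-u^*\|=O(\sqrt{\ell_\tau}).$$

*Proof.* The function $k\,(g-s)=(G_0(u+f_0))(x)-(y_c(x)+s)k(\xi)$ is jointly convex in $(u,\xi)$. By Prékopa's theorem [18],
$$Q_x(u,t):=Pr\{k\,(g-s)\le t\}$$
is log-concave in $(u,t)$.

Fix $\hat u\in\mathcal P^0$. The function $x\mapsto Pr\{k\,(g(\hat u,x,\xi)-s)<-\eta\}$ is lower semicontinuous. The covering argument above therefore yields $\eta>0$ with $Q_x(\hat u,-\eta)\ge\alpha+\eta$ on $D_c$.

Let $\bar k=\sup k$ and $\delta=2\ell_\tau$. By Lemma 4.1, $Q_x(u_\tau^{OA},\bar k\delta)\ge\alpha-\delta$. Put $\lambda=C\delta$ and $u_\lambda=(1-\lambda)u_\tau^{OA}+\lambda\hat u$. For large $C$ and small $\tau$,
$$F_x(u_\lambda,s-\delta)\ge Q_x\big(u_\lambda,(1-\lambda)\bar k\delta-\lambda\eta\big)\ge(\alpha-\delta)^{1-\lambda}(\alpha+\eta)^\lambda\ge\alpha+\delta .$$
Thus $u_\lambda\in\mathcal M(\tau)$, and $J(u_\tau^{IA})-J(u_\tau^{OA})=O(\ell_\tau)$. Since $\mathcal S(\tau)$ is convex, $\frac\rho2\|u-u_\tau^{OA}\|^2\le J(u)-J(u_\tau^{OA})$ for all $u\in\mathcal S(\tau)$. Take $u=u^*$ and $u=u_\tau^{IA}$. ☐

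We now come to the main result.

**Theorem 5.3** (Exact error). *Assume H1 and H2, and let $\Theta$ be given by (4.1). For almost all $(y_d,\alpha,s)\in H^1_0(D)\times(0,1)\times I$ with $\mathcal P(\alpha,s)\neq\emptyset$, the following statements hold.*

1. *CCPDE has a unique solution $u^*$, and $IA_\tau$ and $OA_\tau$ are solvable for small $\tau$.*
2. *There is $z\in L^2(D)$ such that, for every choice of solutions,*
$$u_\tau^{IA}=u^*-\ell_\tau z+o(\ell_\tau),\qquad u_\tau^{OA}=u^*+\ell_\tau z+o(\ell_\tau)\qquad\text{in }L^2(D). \tag{5.1}$$
*With $\mu=-(\nabla J(u^*),z)$,*
$$J(u_\tau^{IA})=J(u^*)+\mu\ell_\tau+o(\ell_\tau),\qquad J(u_\tau^{OA})=J(u^*)-\mu\ell_\tau+o(\ell_\tau).$$
3. *If $u^*\ne u^0$, then $\mu>0$ and $z\neq0$. The errors in both the controls and the values then have exact order $\tau\log(1/\tau)$.*

*If H3 holds in place of H2, these statements are true for every $y_d$ and almost all feasible $(\alpha,s)\in(0,1)\times\mathbb R$.*

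*Proof.* Apply Proposition 3.6 to the function $\gamma$ of Lemma 3.4, for a countable exhausting family of intervals $I_0$. Fix data that are stable for one of these intervals. Let $z$ be the image under $Z$ of the unit vector in the $s$-direction.

Let $\tau_k\to0$. By Lemma 4.2, the sets $\mathcal M(\tau_k)$ and $\mathcal S(\tau_k)$ satisfy the inclusions of Definition 3.5 with $\varepsilon_k=K'\tau_k^2$. This proves 1. The parameter increment is $\mp\ell_{\tau_k}$ in the $s$-direction, plus $O(\tau_k)$. Since $\sqrt{\varepsilon_k}=O(\tau_k)=o(\ell_{\tau_k})$, (3.4) gives (5.1). The expansion of the values follows because $J$ is differentiable.

For 3., put $d=u^0-u^*$. By (3.1), $u^*+\delta d/|d|_*\in\mathcal P(\alpha,s+\delta)$ for small $\delta>0$. By (3.4) with $\varepsilon_k=0$, the minimizers over $\mathcal P(\alpha,s+\delta)$ equal $u^*+\delta z+o(\delta)$. Comparing objective values and using the convexity of $J$ gives
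$$-\mu\le\frac{(\nabla J(u^*),d)}{|d|_*}\le\frac{J(u^0)-J(u^*)}{|d|_*}<0 .\qquad☐$$

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, statements 1 and 2 below hold for almost all data, in the sense of that theorem.*

1. *If $u^*\neq u^0$, the gap between the two solutions is an asymptotically exact error estimator, and their mean converges faster than either:*
$$\frac{\|u_\tau^{IA}-u^*\|}{\|u_\tau^{IA}-u_\tau^{OA}\|}\to\frac12,\qquad\Big\|\tfrac12\big(u_\tau^{IA}+u_\tau^{OA}\big)-u^*\Big\|=o(\ell_\tau).$$
2. *For every local solution of CCPDE, there are local solutions of $IA_\tau$ and $OA_\tau$ with an expansion (5.1) about it.*

*Independently of H2 for the pointwise constraints, the following holds.*

3. *Theorem 5.3 remains true for the joint constraint, in which $g$ is replaced throughout by $\max_{x\in D_c}g$, provided that the resulting function $F(u,s)$ satisfies H2. This is so, with $I=\mathbb R$, if $D_c\subset D$ and, for some integer $j\ge1$, the realizations of $\kappa$ are uniformly bounded in $C^{j+1}(\overline D)$, while $f_0$ is Gaussian, is independent of $\kappa$, and has a Cameron–Martin space containing $H_0^j(D)$.*

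*Proof.* 1. This is immediate from (5.1).

2. Apply the theorem to the nonempty sets $U\cap B_i$, where the $B_i$ are the closed balls with rational radii and centers in a countable dense set. Every local solution lies in the interior of some $B_i$ on which it is globally optimal. The restricted smoothing solutions converge to it, so they are local solutions for small $\tau$.

3. The proof under H2 used only H2 and (3.1), and (3.1) also holds for the maximum. To verify H2, choose $\chi\in C_c^\infty(D)$ with $\chi=1$ on $D_c$, and put $a_\kappa=-\nabla\cdot(\kappa\nabla\chi)$. By the closed graph theorem, the Cameron–Martin norms of the $a_\kappa$ are uniformly bounded.

Given $\kappa$, decompose $f_0=\xi_1a_\kappa+f_1$, where $\xi_1$ is Gaussian and independent of $f_1$. Its variance is the inverse square of the Cameron–Martin norm of $a_\kappa$. Its distribution function $\Xi_\kappa$ thus has a uniformly bounded and Lipschitz derivative. Since $G_\xi a_\kappa=1$ on $D_c$,
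$$F(u,s)=E\Big[\Xi_\kappa\Big(s-\max_{x\in D_c}\big[G_\xi(u+f_1)(x)-y_c(x)\big]\Big)\Big].$$
This gives (a). The argument of $\Xi_\kappa$ is concave in $(u,s)$ and Lipschitz with respect to $|u|_*+|s|$, and $\Xi_\kappa$ is nondecreasing. This gives (b). ☐

## 6. An example

The following example shows that "almost all" cannot be dropped from Theorem 5.3, and that the exponent in Proposition 5.2 is optimal.

Let $D$ be a ball, $\kappa\equiv1$, $f_0(x,\xi)=\xi\sim N(0,1)$, $D_c=\{x_0\}\subset D$, $y_d=0$ and $s=0$. Both H2 and H3 hold. Let $Y>0$ be the Green's function with pole $x_0$. Up to a constant, $J(u)=\frac12(Au,u)$ with $A=\rho\,\mathrm{Id}+2G$.

Fix $x_1\in D\setminus\{x_0\}$. Put $\omega(x)=1/\log(1/|x-x_1|)$ on a small ball about $x_1$, and $\omega=1$ elsewhere. Define
$$u_b=-A^{-1}(Y\omega),\qquad U=\{u\in H\mid u_b-1\le u\le u_b\},$$
and choose $y_c(x_0)$ such that $F_{x_0}(u_b,0)=\alpha$. Then $\mathcal P(\alpha,0)=U$ and $\mathcal P^0=U\setminus\{u_b\}$, so H4 holds. For $h=u_b-u$,
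$$J(u)-J(u_b)=\tfrac12(Ah,h)+(Y\omega,h).$$
Hence $u^*=u_b$. By the proof of Lemma 4.2, the inner constraint reads $(Y,h)\ge d$ with $d=\ell_\tau+O(\tau)$.

Take $h$ constant on the ball about $x_1$ of radius $(d\log^2(1/d))^{1/n}$, zero elsewhere, and normalized by $(Y,h)=d$. For small $d$ we have $0\le h\le1$, and
$$(Ah,h)=O\Big(\frac d{\log^2(1/d)}\Big),\qquad(Y\omega,h)\le(1+o(1))\frac{nd}{\log(1/d)} .$$
By optimality, $h_\tau=u^*-u_\tau^{IA}$ therefore satisfies $(Y\omega,h_\tau)\le(1+o(1))\,nd/\log(1/d)$.

Fix $\eta\in(0,1)$, and let $B_d$ be the ball about $x_1$ of radius $d^{(1-\eta)/n}$. Outside $B_d$ we have $\omega\ge n/((1-\eta)\log(1/d))$. Thus
$$\int_{D\setminus B_d}Yh_\tau\le(1-\eta+o(1))\,d,\qquad\text{and hence}\qquad\int_{B_d}Yh_\tau\ge\frac{\eta d}2$$
for small $d$. Since $Y$ is bounded near $x_1$, the Cauchy–Schwarz inequality yields
$$\|u_\tau^{IA}-u^*\|\ge c_\eta\,\ell_\tau^{(1+\eta)/2}\qquad\text{for every }\eta\in(0,1)\text{ and small }\tau .$$

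## 7. Conclusions

Under the regularity condition H4, the inner-outer approximation of CCPDE converges in norm without any convexity of the feasible sets. Under H2 or H3 and for almost all feasible data, logistic smoothing has the error expansion (5.1). When the chance constraint changes the minimizer, the order is exactly $\tau\log(1/\tau)$, and half the gap between the inner and outer controls estimates the error. For exceptional data the exponent can drop to $1/2$.

The proof gives no test for whether particular data are exceptional. For nonconvex problems satisfying neither H2 nor H3, a rate is obtained only for the optimal values. Spatial discretization and sampling errors are not treated here.

## References

[1] G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* **230** (1999) 259–316.

[2] H. Amann, Saddle points and multiple solutions of differential equations. *Math. Z.* **169** (1979) 127–166.

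[3] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS (2000).

[4] S. Bobkov and M. Ledoux, One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261** (2019).

[5] P. Chen and O. Ghattas, Taylor approximation for chance constrained optimization problems governed by partial differential equations with high-dimensional random parameters. arXiv:2011.09985 (2020).

[6] F.H. Clarke, A new approach to Lagrange multipliers. *Math. Oper. Res.* **1** (1976) 165–174.

[7] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** (2016) 513–534.

[8] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press (1992).

[9] M.H. Farshbaf-Shaker, R. Henrion and D. Hömberg, Properties of chance constraints in infinite dimensions with an application to PDE constrained optimization. *Set-Valued Var. Anal.* **26** (2018) 821–841.

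[10] C. Geiersbach and R. Henrion, Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form. arXiv:2306.03965 (2023).

[11] A. Geletu, A. Hoffmann, P. Schmidt and P. Li, Chance constrained optimization of elliptic PDE systems with a smoothing convex approximation. *ESAIM: COCV* **26** (2020) 70.

[12] A. Geletu, A. Hoffmann, M. Klöppel and P. Li, An inner-outer approximation approach to chance constrained optimization. *SIAM J. Optim.* **27** (2017) 1834–1857.

[13] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer (2001).

[14] R. Henrion and W. Römisch, Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints. *Math. Program.* **100** (2004) 589–611.

[15] R. Henrion, G. Stadler and F. Wechsung, Optimal control under uncertainty with joint chance state constraints: almost-everywhere bounds, variance reduction, and application to (bi-)linear elliptic PDEs. arXiv:2412.05125 (2024).

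[16] F. Mignot, Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* **22** (1976) 130–185.

[17] A. Peña-Ordieres, J.R. Luedtke and A. Wächter, Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM J. Optim.* **30** (2020) 2221–2250.

[18] A. Prékopa, *Stochastic Programming*. Kluwer (1995).

[19] J.E. Spingarn and R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** (1979) 425–430.

[20] W. van Ackooij, D. Morales-Poblete, P. Pérez-Aros and D. Villacís, Approximating inequality systems within probability functions: studying implications for problems and consistency of first-order information. Optimization Online (2025).

[21] W. van Ackooij, P. Pérez-Aros, C. Soto and E. Vilches, Inner Moreau envelope of nonsmooth conic chance constrained optimization problems. arXiv:2301.09803 (2023).

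[22] K. Wang and G. Stadler, Infinite-dimensional spherical-radial decomposition for probabilistic functions, with application to constrained optimal control and Gaussian process regression. arXiv:2603.19907 (2026).
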